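\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Risk}{\mathrm{Risk}}
\newcommand{\Num}{\mathrm{Num}}
\newcommand{\Den}{\mathrm{Den}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\tr}{\operatorname{tr}}
\allowdisplaybreaks

\title{In-Context Learning in Deep Transformers with Unstructured Data:\\
An Exact Trade-off between Risk and Forgetting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an unstructured prompt, the input $x_i$ and the label $y_i$ occupy different tokens, and a model has to match them in order to learn in context. \citet{xing} showed how two attention layers can do so. This paper determines how well it can be done at any depth, with any positional encoding and any Lipschitz feed-forward maps. The task is linear regression with $D$ examples in dimension $d$ and noise variance $\sigma^2>0$. The deciding quantity is the \emph{forgetting} $\Gamma$, the total log-volume contraction of the model's memory. (1) For gated linear attention with a small state, the optimal excess risk is asymptotically $\sigma^2d/[D(1-e^{-2\Gamma/(dD)})]$ whenever $d\to\infty$ and this expression tends to zero. (2) Without gates, linear attention of fixed depth with $N$ state coordinates has optimal risk of order $d^2/(N\log D)$, so the usual rate $d/D$ requires a state almost as large as the prompt. (3) Softmax heads of fixed dimension $k$ and query--key scale $R$ extract the equivalent of about $R^{(k+1)/2}$ examples with an attention mask and $R^{(k-1)/2}$ without it, and both exponents are sharp. The masked lower bounds follow from one inequality, which bounds Fisher information by the entropy that a memory can store or discard.
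\end{abstract}

\section{Introduction}

Transformers can infer a regression function from examples in their prompt, an ability called in-context learning (ICL). Most of its theory, e.g., \citet{oswald,ahn,zhang}, studies linear attention on the structured prompt $E_1$ below. Experiments such as those of \citet{garg} use the unstructured prompt $E_2$, which is closer to text:
\[
E_1=\begin{bmatrix}x_1&\cdots&x_D&x_q\\ y_1&\cdots&y_D&0\end{bmatrix},\qquad
E_2=\begin{bmatrix}x_1&0&\cdots&x_D&0&x_q\\ 0&y_1&\cdots&0&y_D&0\end{bmatrix}.
\]
For noiseless labels, \citet{xing} give two ways for a two-layer transformer to learn from $E_2$. Uniform attention under a mask yields a squared error of order $d/\log D$. Softmax attention with positional encoding (PE) yields order $d/D$ when the embedding dimension exceeds $D$. Two questions remain.

\paragraph{The cost of matching} Both rates are upper bounds for particular weights. They leave open whether the format $E_2$ costs anything once a few more layers or a better PE are allowed. A bound on memory size alone cannot reveal such a cost. A streaming algorithm reaches the rate $d/D$ by keeping only the latest $x_i$ and the running sum of $y_ix_i$.

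\paragraph{The value of each component} If matching is costly, one would like to know how many examples are gained from depth, state size, gates, softmax and the mask. This calls for lower bounds that hold for all weights and at every depth.

\medskip
This paper answers both questions for noisy labels. The streaming algorithm above succeeds because it overwrites $x_i$. We show that a model must either forget old inputs or find room for them, and we compute what each option gives. The contributions are the following.

\begin{itemize}[leftmargin=0.5cm]
\item A memory that can store or discard $B$ nats in total learns no more about the direction of the regression vector than it would from $2B/(d-1)$ paired examples. This gives a risk lower bound for masked transformers of any depth and with any PE. (Section \ref{sec:general})
\item For linear attention the bound is attained. Without gates, the optimal risk has order $d^2/(N\log D)$ for a state of size $N$. In particular, the $1/\log D$ rate of \citet{xing} is optimal among all ungated linear transformers of fixed size with polynomially bounded weights. With gates, the optimal risk is determined including its constant: forgetting $\gamma$ nats per input coordinate per example makes a fraction $1-e^{-2\gamma}$ of the examples usable. (Section \ref{sec:linear})
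\item For softmax heads of fixed dimension $k$, we find the optimal exponent of the risk as a function of the query--key scale. Two layers attain it, and the mask is worth exactly two head dimensions. (Section \ref{sec:softmax})
\end{itemize}

All results concern the best possible weights. The lower bounds therefore hold for every training method, while the upper bounds make no claim about what training finds.

\section{Related Works}

\paragraph{Theoretical studies of ICL} The starting point is \citet{xing}; see also \citet{wibisono}. Constructions that merge neighboring tokens through PE appear in \citet{oswald,bai}. Lower bounds on size are known for one-layer induction heads \citep{sanford} and for copying by recurrent models \citep{jelassi}. Those tasks require much of the prompt to be retained, whereas regression has a small sufficient statistic. The multi-layer bounds of \citet{chenpengwu,crasp} concern tasks that become easy with more layers. \citet{tong} show in a model of retrieval that decay is needed to suppress distractors, and \citet{arda} separate attention from several gating mechanisms in ICL. We are not aware of an earlier risk lower bound for $E_2$ that allows arbitrary depth and PE.

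\paragraph{Information and forgetting} The principle that erasure has an entropy cost is due to \citet{landauer}. In stochastic thermodynamics, dissipation bounds the information that a system gains about a signal \citep{still,barato}, and our entropy balance (\ref{eq:balance}) is of this kind. A related telescoping argument is used for regular branching programs by \citet{brry}. The new step is from this balance to a sharp bound on the Fisher information of a regression problem. \citet{wu} bound the Fisher information of finite-state mean estimators, which may overwrite their state freely. The closest statistical result is that of \citet{hadar}: two parties who hold the two halves of correlated pairs and exchange $B$ bits can estimate the correlation only to squared error of order $1/B$. Lemma \ref{lem:protocol}, used for unmasked models, is a regression analogue of their theorem. That route does not handle the mask, because the two parties would have to alternate $D$ times.

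\paragraph{Compressing softmax attention} Polynomial approximation of attention is standard \citep{alman,streaming}. \citet{huang} combine polynomial moments with the removal of keys far below the maximal score. Lemma \ref{lem:sketch} uses both ideas, together with the paired query and key cells of butterfly algorithms \citep{candes} and the enclosing-sphere argument of \citet{dudley}. For our purpose the summary must also be updatable online in an invertible way.

\section{Notations and Architecture}\label{sec:notation}

Vector norms $|\cdot|$ are Euclidean and logarithms are natural. The letters $c,C$ denote absolute constants, and $c_\sigma,C_\sigma$ depend only on $\sigma$. Throughout, $3\le d\le D$, and $D$ exceeds a threshold that depends only on $\sigma$.

\paragraph{Data} Let $\theta\sim N(0,I_d/d)$, $x_1,\dots,x_D,x_q\sim N(0,I_d)$ and $\xi_1,\dots,\xi_D\sim N(0,1)$ be independent, and let $y_i=\theta^\top x_i+\sigma\xi_i$ for a fixed $\sigma>0$. The tokens $z_1,\dots,z_T$, $T=2D+1$, are the columns of $E_2$. The excess risk of a prediction is
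\[
\Risk(\widehat y)=\E(\widehat y-\theta^\top x_q)^2 .
\]
This is the model of \citet{xing} with label noise added. Noise is needed for the number of matched examples to matter, since $d$ noiseless examples already determine $\theta$.

\paragraph{Transformer architecture} A \emph{regular network} starts from $h_t^0=F_t^0(z_t)$. Layer $\ell=1,\dots,L$ moves information between positions in two ways.
\begin{itemize}[leftmargin=0.5cm]
\item It has a \emph{linear memory} $S_t^\ell\in\R^{N_\ell}$, where $S_0^\ell=0$ and
\[
S_t^\ell=A_t^\ell S_{t-1}^\ell+b_t^\ell,\qquad \|A_t^\ell\|_{\mathrm{op}}\le1,\quad |b_t^\ell|\le1 .
\]
\item It has $H_\ell$ \emph{softmax heads}. Each has queries and keys $q_t,\kappa_t\in\R^k$ and scalar values $v_t$, with $|q_t|\le R$, $|\kappa_t|\le1$ and $|v_t|\le1$, and it returns
\[
\sum_{j\le t}v_je^{q_t^\top\kappa_j}\Big/\sum_{j\le t}e^{q_t^\top\kappa_j}.
\]
These outputs form $o_t^\ell\in\R^{H_\ell}$. A head with vector values counts once per coordinate.
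\end{itemize}
The quantities $A_t^\ell,b_t^\ell,q_t,\kappa_t,v_t$ are functions of $h_t^{\ell-1}$. The layer outputs $h_t^\ell=F_t^\ell(h_t^{\ell-1},S_t^\ell,o_t^\ell)$, and the prediction is the scalar $h_T^L$. All these functions are $\Lambda$-Lipschitz, with the operator norm on $A_t^\ell$. They are otherwise arbitrary and may depend on $t$ and $D$ in any way. This covers feed-forward blocks, residual connections, and additive or rotary PE. The dimension of $h_t^\ell$ is unrestricted.

Linear attention \citep{katharopoulos} is the case $A_t^\ell=I$, with $b_t^\ell$ a key--value outer product. Gated linear attention \citep{gla} has diagonal $A_t^\ell$, and the delta rule \citep{schlag} has non-diagonal $A_t^\ell$. A network \emph{without mask} uses $S_t^\ell=\sum_{j\le T}b_j^\ell$, and its softmax sums run over all $j\le T$.

\paragraph{Resources} Let $\Lambda,R\ge1$, and define
\[
N=\sum_\ell N_\ell,\qquad H=\sum_\ell H_\ell,\qquad
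\Gamma=\E\sum_{\ell=1}^L\sum_{t=1}^{2D}\log\frac1{|\det A_t^\ell|},\qquad
m=k+L\log\big(\Lambda RD(H+1)\big).
\]
If $H=0$ we set $k=R=1$. We call $\Gamma\in[0,\infty]$ the \emph{forgetting}. For diagonal gates it is the expected sum of $\log(1/\text{gate})$ over coordinates and tokens. The quantity $m$ acts as a numerical precision, although the network itself uses exact real arithmetic.

Given upper bounds $L,N,H,k,R,\Lambda,\Gamma$ on these resources, a predictor is \emph{admissible} if it agrees with some regular network within the bounds, outside an event of probability $D^{-4}$. The exceptional event accommodates maps that are bounded and Lipschitz only on bounded sets. For example, an ordinary linear transformer of fixed size with polynomially bounded weights and PE is admissible with $\Lambda=D^{O(1)}$; see Appendix \ref{app:upper}. We write $\Risk^*$ for the infimum of the risk over admissible masked predictors, and $\Risk^*_-$ for the infimum without mask. All our constructions have $\Lambda=D^{C_0}$ for an absolute constant $C_0$.

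\section{Matching Requires Storing or Forgetting}\label{sec:general}

\subsection{Intuition and a General Bound}

For $y_i$ to be useful, the memory must know something about $x_i$ when $y_i$ arrives. Writing this information raises the entropy of the memory. An update that preserves volume never lowers that entropy, and the available volume caps it. So the total information written over all $D$ examples is at most the initial free space plus the total contraction. The following definition makes this precise.

\begin{definition}\label{def:learner}
A \emph{sequential learner} has a standard Borel state space $\cS$ with a $\sigma$-finite measure $\nu$. Its initial state $s_0$ is uniform on a set $\cS_0$ and independent of the data, and $s_t=U_t(s_{t-1},z_t)$ for measurable maps $U_t$. Each $U_t(\cdot,z)$ is a bijection with Jacobian $j_t(\cdot,z)\in(0,1]$, that is, $\int\varphi(U_t(s,z))j_t(s,z)\,d\nu(s)=\int\varphi\,d\nu$ for all measurable $\varphi\ge0$. All states lie in a set $\cS_1$, and $0<\nu(\cS_0)\le\nu(\cS_1)<\infty$. The prediction is any function of $(s_{2D},x_q)$. The \emph{cost} of the learner is
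\[
\log\frac{\nu(\cS_1)}{\nu(\cS_0)}+\sum_{t=1}^{2D}\E\log\frac1{j_t(s_{t-1},z_t)} .
\]
\end{definition}

To state the bound, put
\[
\Phi(n)=\bigg(\sqrt3+\sqrt{\frac{n}{\sigma^2(d-1)}}\bigg)^{-2},\qquad
n(B)=D\Big(1-e^{-\frac{2B}{(d-1)D}}\Big)\le\min\Big\{D,\frac{2B}{d-1}\Big\}.
\]
For $n\gg d\gg1$ we have $\Phi(n)\sim\sigma^2d/n$, the risk of least squares with $n$ paired examples. Thus $n(B)$ is an effective number of examples.

\begin{theorem}[Cost limits the effective number of examples]\label{thm:general}
Every sequential learner of cost at most $B$ has risk at least $\Phi(n(B))$.
\end{theorem}

The proof is in Appendix \ref{app:info}. Its key step is to condition on $\theta$ and on all the numbers $\theta^\top x_i$. This makes the tokens independent, so that the entropy balance is exact, and it leaves the score for the direction of $\theta$ fully random.

\subsection{Transformers of Any Depth}

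\begin{theorem}[Lower bound with attention mask]\label{thm:masked}
Let
\begin{equation}\label{eq:B}
B=\Gamma+CmN+H(Cm)^{2k+4}R^{(k+1)/2}.
\end{equation}
Then $\sqrt{\Risk^*}\ge\sqrt{\Phi(n(B))}-6/D$. In particular,
\[
\Risk^*\ge c_\sigma\min\Big\{1,\ \frac dD+\frac{d^2}{B}\Big\}.
\]
\end{theorem}

The proof is in Appendix \ref{app:simulation}. Depth helps so little because each layer receives input only from the layers below it. The joint update of all memories is therefore triangular, and its Jacobian is the product of the gate determinants, whatever the feed-forward maps compute. The three terms of (\ref{eq:B}) account for gates, state size and softmax. The next two sections give a matching construction for each.

\section{Linear Attention + Attention Mask}\label{sec:linear}

In this section $H=0$.

\subsection{Why Ungated Attention Fails}

\begin{theorem}[Optimal risk without gates]\label{thm:ungated}
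Let $H=\Gamma=0$, $L\ge2$, $\Lambda\ge D^{C_0}$ and $2d\le N\le dD$. Then
\[
c_\sigma\min\Big\{1,\frac{d^2}{NL\log(\Lambda D)}\Big\}\le\Risk^*\le
C_\sigma\min\Big\{1,\frac{d^2}{N\log(1+dD/N)}\Big\}.
\]
For fixed depth, polynomial $\Lambda$ and $N\le dD^{0.99}$, both sides have order $\min\{1,d^2/(N\log D)\}$.
\end{theorem}

The proof is in Appendix \ref{app:upper}. The upper bound applies the harmonic weights of \citet[Theorem 2]{xing} separately on about $N/d$ blocks of the prompt. On $E_1$, one layer of linear attention with $N=d$ has risk $O(d/D)$. On $E_2$, the same rate requires $N$ of order at least $dD/(L\log(\Lambda D))$. The structured format is therefore an essential assumption in the theory of linear transformers, and no PE removes the need for it.

\subsection{Why Gated Attention Succeeds}

Gates let a small state be reused. The next theorem gives the exact rate at which forgetting is converted into accuracy.

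\begin{theorem}[Exact optimal risk with gates]\label{thm:exact}
Let $D,d\to\infty$, with $H=0$, $L\ge4$, $N\ge4d+1$, $\Lambda\ge D^{C_0}$, $\Gamma<\infty$ and $NL\log(\Lambda D)=o(\Gamma)$. Suppose that $D/d\to\infty$ and $\Gamma/d^2\to\infty$. Then
\[
\Risk^*=(1+o(1))\,\frac{\sigma^2d}{D\big(1-e^{-2\Gamma/(dD)}\big)} .
\]
\end{theorem}

The last two hypotheses say only that the right-hand side tends to zero. When $\Gamma\ll dD$, the optimal risk is asymptotically $\sigma^2d^2/(2\Gamma)$, regardless of the length of the prompt. The least-squares risk $\sigma^2d/D$ is reached if and only if $\Gamma/(dD)\to\infty$.

The proof is in Appendix \ref{app:upper}. The optimal network keeps an exponentially decaying sum of the inputs and correlates it with the residuals of a pilot estimate. Its gates do not depend on the data. So, for a given amount of forgetting, data-dependent gates, the delta rule and additional layers do not improve even the leading constant.

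\begin{remark}
A short convolution, or a gate that resets to zero, has a singular $A_t^\ell$ and hence $\Gamma=\infty$. Such a layer can turn $E_2$ into $E_1$ with $N=O(d)$. Theorem \ref{thm:ungated} shows that a fixed stack of ungated layers can replace it only by using a nearly linear state.
\end{remark}

\section{Softmax Attention + Positional Encoding}\label{sec:softmax}

\subsection{Intuition: How Softmax Forgets}

A softmax head has no gate, yet it can forget. A new key that lies outside the convex hull of the earlier keys hides them from some queries. This resource is limited. At scale $R$, the head resolves about $R^{(k-1)/2}$ directions in $\R^k$. Under a mask, each direction can be reused about $R$ times by moving the keys outward in steps of about $1/R$. Without a mask, the outermost keys hide the others from the start. Lemma \ref{lem:sketch} in Appendix \ref{app:sketch} shows that data-dependent keys can do no better, which gives the last term of (\ref{eq:B}).

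\subsection{Optimal Positional Encoding}

Placing the keys on expanding spheres uses this resource fully.

\begin{theorem}[Matching with low-dimensional PE]\label{thm:pe}
Let $R\ge8\log T$ and $n_\pm=\min\{D,\lfloor(R/(8\log T))^{(k\pm1)/2}\rfloor\}$. With $L=2$, $H=N=d$, $\Gamma=0$ and $\Lambda=D^{C_0}$,
\[
\Risk^*\le\frac{8(1+\sigma^2)(d+1)}{n_+},\qquad \Risk^*_-\le\frac{8(1+\sigma^2)(d+1)}{n_-}.
\]
The masked network consists of one softmax layer and one linear attention layer. It has additive PE, no feed-forward blocks, and embedding dimension $2d+1+2k$.
\end{theorem}

The proof is in Appendix \ref{app:upper}. The masked network has the architecture of \citet{xing}, but its embedding dimension need not grow with $D$.

\subsection{Removing the Attention Mask}

\begin{theorem}[Lower bound without attention mask]\label{thm:unmasked}
Let $B_-=CmN+H(Cm)^{2k+4}R^{(k-1)/2}$. Then
\[
\Risk^*_-\ge c_\sigma\min\Big\{1,\ \frac dD+\frac{d}{B_-\log D}\Big\}.
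\]
\end{theorem}

The proof is in Appendix \ref{app:simulation}. Substituting into Theorems \ref{thm:masked}, \ref{thm:pe} and \ref{thm:unmasked} gives the optimal exponents.

\begin{corollary}[The mask is worth two head dimensions]\label{cor:exponent}
Fix $k\ge1$ and $\alpha>0$, and let $R=D^\alpha$. Suppose that $d,L,N,H,\Gamma$ and $\log\Lambda$ are at most $D^{o(1)}$, with $L\ge2$, $N,H\ge d$ and $\Lambda\ge D^{C_0}$. Then
\[
\Risk^*=D^{-\min\{1,\,\alpha(k+1)/2\}+o(1)},\qquad
\Risk^*_-=D^{-\min\{1,\,\alpha(k-1)/2\}+o(1)} .
\]
\end{corollary}

\begin{remark}
The theorems also allow $k$ to grow. Suppose that $L,N,H,\Gamma,R$ and $\log\Lambda$ are polylogarithmic in $D$. If $k=o(\log D/\log\log D)$, the risk is at least $D^{-o(1)}$. If $k\ge3\log D/\log\log D$ and $R=\log^2D$, Theorem \ref{thm:pe} gives risk $O(d/D)$. The head dimension needed for a polynomial rate in this regime is thus of order $\log D/\log\log D$.
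\end{remark}

\section{Conclusions}

On unstructured prompts, the number of examples that a transformer can use is set by how much its memory can store or forget. For gated linear attention with a small state, this number is asymptotically $D(1-e^{-2\Gamma/(dD)})$. For ungated linear attention it is of order $(N/d)\log D$. For softmax heads of fixed dimension it is about $R^{(k+1)/2}$ with a mask and $R^{(k-1)/2}$ without one. In each case at most four layers are optimal.

The analysis has limitations. The exact constant is proved only as $d\to\infty$. The softmax lower bounds are informative only when $k=O(\log D/\log\log D)$. The scale $R$ bounds the product of the largest query norm and the largest key norm, which can exceed every score that is actually evaluated. Networks that mix masked and unmasked layers are covered only when the unmasked layer is the last one, where the mask has no effect on the prediction. Natural next questions are the exact trade-off for fixed $d$, and whether training finds the optimal gates.

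\newpage
\appendix

\noindent The appendix has four parts:
\begin{itemize}
\item Section \ref{app:info}: information bounds, which do not refer to transformers.
\item Section \ref{app:sketch}: a finite invertible summary of a softmax head.
\item Section \ref{app:simulation}: the lower bounds for transformers.
\item Section \ref{app:upper}: the matching constructions.
\end{itemize}
For a random vector $X$ we write $\|X\|_2=(\E|X|^2)^{1/2}$.

\section{Information Bounds}\label{app:info}

Let $x^\perp$ denote the projection of $x$ onto the orthogonal complement of $\theta$, and put
\[
f=\theta^\top x_q,\qquad Z=\sum_{i=1}^D\xi_ix_i^\perp .
\]
Then $Z/\sigma$ is the part of the score that is tangent to the sphere through $\theta$. We begin with a version of the van Trees inequality \citep{gill} on spheres.

\begin{lemma}\label{lem:score}
Let $\widehat y$ be a bounded function of the prompt and of independent randomness. Let $\mathcal F$ be a $\sigma$-field for which $\theta$, $x_q$ and $\widehat y$ are measurable. If $\|\E[x_q^\top Z\mid\mathcal F]\|_2^2\le(d-1)n$, then $\Risk(\widehat y)\ge\Phi(n)$. The hypothesis always holds with $n=D$.
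\end{lemma}

\begin{proof}
Fix $x_q=x$ and let $\beta(\theta)=\E[\widehat y\mid\theta,x_q=x]$. Differentiating the Gaussian likelihood shows that $\beta$ is smooth and
\[
\sigma\,(x^\perp)^\top\nabla\beta(\theta)=\E[\widehat y\,x^\top Z\mid\theta,x_q=x].
\]
On a sphere centered at the origin, $x^\perp$ is the tangential gradient of $\theta\mapsto\theta^\top x$. The spherical Laplacian of this function is $-(d-1)\theta^\top x/|\theta|^2$. Given $|\theta|$, the vector $\theta$ is uniform on its sphere. Integrating by parts there, and then averaging over $|\theta|$ and $x_q$, gives
\[
\E[\widehat y\,x_q^\top Z]=\sigma(d-1)\,\E\big[\widehat yf/|\theta|^2\big].
\]
We have $\E[f\,x_q^\top Z]=0$, $\E[f^2/|\theta|^2]=1$ and $\E[f^2/|\theta|^4]=d/(d-2)\le3$. With $\Delta=\|\widehat y-f\|_2$, two applications of Cauchy--Schwarz yield
\[
\sigma(d-1)(1-\sqrt3\,\Delta)\le\E[(\widehat y-f)\,x_q^\top Z]\le\Delta\sqrt{(d-1)n}.
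\]
The second inequality uses that $\widehat y-f$ is $\mathcal F$-measurable. Rearranging gives $\Delta^2\ge\Phi(n)$. The last claim holds because $\E(x_q^\top Z)^2=(d-1)D$.
\end{proof}

We also use the Gaussian rate--distortion bound \citep[Chapter 10]{cover}. If $X\sim N(0,I_p)$ and $Y$ is any random variable, then $\E|X-\E[X\mid Y]|^2\ge pe^{-2I(X;Y)/p}$. Consequently
\begin{equation}\label{eq:rd}
\|\E[X\mid Y]\|_2^2\le p\big(1-e^{-2I(X;Y)/p}\big)\le2I(X;Y).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:general}]
By truncation, we may assume that the prediction is bounded. We may also assume $B<\infty$, since otherwise $n(B)=D$ and Lemma \ref{lem:score} applies directly. Let $\cG$ be generated by $\theta$ and $\theta^\top x_1,\dots,\theta^\top x_D$. Given $\cG$, the variables $s_0,z_1,\dots,z_{2D}$ are independent. Moreover, given $\cG$, the token $z_{2i-1}$ is equivalent to $x_i^\perp$, a standard Gaussian vector of dimension $d-1$, and $z_{2i}$ is equivalent to $\xi_i$.

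\emph{Step 1: entropy balance.} Let $\Ent$ denote differential entropy with respect to $\nu$. Suppose that $s_{t-1}$ has density $\pi$ given $\cG$. By independence it has the same density given $(z_t,\cG)$. By change of variables, the density of $s_t$ given $(z_t,\cG)$, evaluated at $s_t$, is $\pi(s_{t-1})/j_t(s_{t-1},z_t)$. Hence
\[
\Ent(s_t\mid\cG)-I(s_t;z_t\mid\cG)=\Ent(s_t\mid z_t,\cG)=\Ent(s_{t-1}\mid\cG)+\E\log j_t .
\]
All terms are finite by induction, because $\Ent(s_0\mid\cG)=\log\nu(\cS_0)$ and $\Ent(s_t\mid\cG)\le\log\nu(\cS_1)$. Summing over $t$ gives
\begin{equation}\label{eq:balance}
\sum_{t=1}^{2D}I(s_t;z_t\mid\cG)\le B .
\end{equation}

\emph{Step 2: what the state knows about the latest input.} Let $\mu_i=\E[x_i^\perp\mid s_{2i-1},\cG]$. Apply (\ref{eq:rd}) conditionally on $\cG$, with $p=d-1$. The function $1-e^{-u}$ is increasing and concave, so Jensen's inequality over $\cG$ and $i$, together with (\ref{eq:balance}), gives
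\[
\sum_{i=1}^D\|\mu_i\|_2^2\le(d-1)\,n(B).
\]

\emph{Step 3: the score passes through the state.} Given $\cG$, the tokens $z_{2i},\dots,z_{2D}$ are independent of $(x_i^\perp,s_{2i-1})$, and they determine $\xi_i$. Therefore
\[
\E[\xi_ix_i^\perp\mid\cG,s_{2i-1},z_{2i},\dots,z_{2D}]=\xi_i\mu_i .
\]
The conditioning variables determine $s_{2D}$. It follows that
\[
\E[Z\mid\cG,s_{2D}]=\E\Big[\sum_i\xi_i\mu_i\ \Big|\ \cG,s_{2D}\Big].
\]
Each $\xi_i$ is independent of $(\mu_1,\dots,\mu_i,\xi_1,\dots,\xi_{i-1})$, so the terms $\xi_i\mu_i$ are orthogonal and
\[
\|\E[Z\mid\cG,s_{2D}]\|_2^2\le\sum_i\|\mu_i\|_2^2\le(d-1)\,n(B).
\]
Let $\mathcal F$ be generated by $\cG$, $s_{2D}$ and $x_q$. Since $x_q$ is standard Gaussian and independent of everything else, the left-hand side equals $\|\E[x_q^\top Z\mid\mathcal F]\|_2^2$. Lemma \ref{lem:score} completes the proof.
\end{proof}

The next lemma replaces Theorem \ref{thm:general} for networks without mask.

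\begin{lemma}\label{lem:protocol}
Suppose that Alice holds $x_1,\dots,x_D$, Bob holds $y_1,\dots,y_D$, and both know $x_q$. They run a deterministic interactive protocol whose transcript $\Pi$ takes at most $e^B$ values. Then every bounded function of $(\Pi,x_q)$ has risk at least $\Phi(\min\{D,CB\log D\})$.
\end{lemma}

\begin{proof}
Let $u=x_q^\perp/|x_q^\perp|$ and $\zeta_i=u^\top x_i$. Then $x_q^\top Z=|x_q^\perp|\,Y$, where $Y=\sum_i\zeta_i\xi_i$. Condition throughout on $\theta$, $x_q$ and all the vectors $x_i-\zeta_iu$. Alice's input is now $\zeta$ and Bob's is $\xi$, and these are independent standard Gaussian vectors. Since $\E|x_q^\perp|^2=d-1$, by Lemma \ref{lem:score} it suffices to prove $\|\E[Y\mid\Pi]\|_2^2\le CB\log D$.

The inputs that produce a given transcript form a product set, so $\zeta$ and $\xi$ are independent given $\Pi$. Define
\[
\alpha_i=\E[\zeta_i\mid\Pi,\zeta_{<i}],\qquad\beta_i=\E[\xi_i\mid\Pi,\xi_{>i}],\qquad
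\widetilde Y=\sum_i(\zeta_i-\alpha_i)(\xi_i-\beta_i).
\]
Then $\E[\widetilde Y\mid\Pi]=0$. Given $\Pi$, the variable $\zeta_i-\alpha_i$ is orthogonal to all functions of $\zeta_{<i}$, and $\xi_i-\beta_i$ is orthogonal to all functions of $\xi_{>i}$. So every cross term in $\E[Y\widetilde Y]$ and $\E\widetilde Y^2$ vanishes, and both equal
\[
\sum_i\E\Big[\E[\zeta_i^2-\alpha_i^2\mid\Pi]\ \E[\xi_i^2-\beta_i^2\mid\Pi]\Big].
\]
Also $\E Y^2=\sum_i\E\big[\E[\zeta_i^2\mid\Pi]\,\E[\xi_i^2\mid\Pi]\big]$. Hence
\[
\|\E[Y\mid\Pi]\|_2^2\le\E(Y-\widetilde Y)^2=\E Y^2-\E\widetilde Y^2\le\sum_i\E[\alpha_i^2\xi_i^2+\zeta_i^2\beta_i^2].
\]
By conditional independence, $\alpha_i=\E[\zeta_i\mid\Pi,\zeta_{<i},\xi]$. For each fixed value of $\xi$, inequality (\ref{eq:rd}) and the chain rule bound $\sum_i\E[\alpha_i^2\mid\xi]$ by twice the mutual information between $\zeta$ and $\Pi$, and so by $2B$. Thus $\sum_i\E[\alpha_i^2\xi_i^2]\le2B\,\E\max_i\xi_i^2\le CB\log D$. The other sum is symmetric.
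\end{proof}

\section{An Invertible Summary of Softmax Attention}\label{app:sketch}

For a list of pairs $(\kappa_j,v_j)$ with $\kappa_j\in\R^k$ and $|\kappa_j|,|v_j|\le1$, let
\[
\Num(q)=\sum_jv_je^{q^\top\kappa_j},\qquad\Den(q)=\sum_je^{q^\top\kappa_j}.
\]
A summary of the list is \emph{$\eta$-accurate} if a fixed decoder recovers both numbers from it to within $\eta\Den(q)$, for every $|q|\le R$. For $\eta\le1/2$, this gives $\Num(q)/\Den(q)$ to within $4\eta$.

\begin{lemma}\label{lem:sketch}
Let $0<\eta\le1/2$, and let $r\ge C(k+\log(RT/\eta))$ be an integer.
\begin{enumerate}[label=(\alph*)]
\item There are a finite set $\mathcal M$ with $\log|\mathcal M|\le(Cr)^{2k+4}R^{(k+1)/2}$, an initial element, and permutations $U_t(\cdot,\kappa,v)$ of $\mathcal M$ with the following property. For every list and every $t\le T$, the state after $t$ updates is an $\eta$-accurate summary of the first $t$ pairs.
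\item There is a finite set $\mathcal M_-$ with $\log|\mathcal M_-|\le(Cr)^{2k+4}R^{(k-1)/2}$ that contains an $\eta$-accurate summary of every list of at most $T$ pairs.
\end{enumerate}
\end{lemma}

\begin{proof}
Round the keys to an $e^{-r}$-net of the unit ball, of size at most $(3e^r)^k$, and the values to a finite $e^{-r}$-net of $[-1,1]$. This changes $\Num$ and $\Den$ by at most $CRe^{-r}\Den$. From now on, keys and values are the rounded ones.

\emph{Step 1: bins.} A \emph{scale} is a number $\rho\in\{1,2,4,\dots\}$ with $\rho<2R$. For each scale put $w=\rho^{-1/2}$, and fix maximal $w$-separated subsets $\mathcal U_\rho$ of the unit sphere and $\mathcal C_\rho$ of the unit ball. Let $a(u)\in\mathcal U_\rho$ and $c(\kappa)\in\mathcal C_\rho$ be nearest points, with a fixed rule for ties. For each $\rho$ and $a\in\mathcal U_\rho$, the \emph{bin} of a key $\kappa$ is
\[
(\rho,a,c,l),\qquad c=c(\kappa),\quad l=\lfloor\rho\,a^\top\kappa\rfloor .
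\]
A query $q=su$, with $s\ge0$ and $|u|=1$, is answered from the bins that have the smallest scale $\rho\ge s$ and $a=a(u)$. Note that $s>\rho/2$ unless $\rho=1$. For a key in such a bin,
\[
q^\top\kappa=s\Big((u-a)^\top c+\frac l\rho\Big)+\chi^\top\psi,\qquad
\chi=\frac s\rho\Big(1,\frac{u-a}w\Big),\quad\psi=\Big(\rho\,a^\top\kappa-l,\frac{\kappa-c}w\Big).
\]
The first term depends only on the query and the bin. All coordinates of $\chi,\psi\in\R^{k+1}$ lie in $[-1,1]$, and $|\chi^\top\psi|\le2$.

A bin has two counters for each multi-index $I$ of degree at most $r$. To \emph{store} a pair in its bin, add $\psi^I$ and $v\psi^I$ to these counters, each rounded to a multiple of $2^{-r}$. The decoder uses the Taylor polynomial $\sum_{|I|\le r}\chi^I\psi^I/I!$ of $e^{\chi^\top\psi}$. The truncation error is at most $\sum_{j>r}2^j/j!\le e^42^{-r}$, and the rounding error is at most $e^{k+1}2^{-r}$. Since $e^{\chi^\top\psi}\ge e^{-2}$, the contributions of each stored pair are recovered to within $e^{k+7}2^{-r}e^{q^\top\kappa}$.

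\emph{Step 2: which pairs are stored.} Call $\kappa$ \emph{exposed at $(\rho,a)$ against a set $\mathcal A$} if there is a unit vector $u$, called a witness, such that
\[
a(u)=a\qquad\text{and}\qquad u^\top(\kappa-\kappa')\ge-2rw^2\quad\text{for all }\kappa'\in\mathcal A .
\]
At $\rho=1$ every key is exposed. If $\kappa$ is not exposed, then each query answered from $(\rho,a)$ satisfies $q^\top\kappa\le q^\top\kappa'-r$ for some $\kappa'\in\mathcal A$.

For (b), store a pair in its bin at $(\rho,a)$ if its key is exposed against all keys of the list. The summary lists the bins in use and their counters.

For (a), the state is a set of \emph{open} bins, initially empty. Each carries its counters, its opening time, and the key that opened it, called its \emph{anchor}. At time $t$, let $\mathcal A$ be the set of anchors of bins opened before $t$. For every $(\rho,a)$, open the bin of $\kappa_t$ if it is not yet open and $\kappa_t$ is exposed against $\mathcal A$. Then store $(\kappa_t,v_t)$ in each of its bins that is open.

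Given $(t,\kappa_t,v_t)$, this update can be undone: subtract the pair from each of its open bins, and delete the bins with opening time $t$. So the update is injective on the states reachable at time $t-1$. It therefore extends to a permutation of the finite set $\mathcal M$ of states reachable at any time $0,\dots,T$.

In both cases, a pair that is not stored at $(\rho,a)$ contributes at most $e^{-r}\Den(q)$ to each query answered from there. The total relative error is at most $C(Re^{-r}+e^k2^{-r}+Te^{-r})\le\eta$.

\emph{Step 3: counting the bins in use.} Fix a scale. To each bin in use, attach an exposed key $\kappa$ and its witness $u$. In (a) we take the anchor and a witness from the opening time. Suppose that a point $p$ has the form $p=\kappa+\lambda u+\delta$ with $1\le\lambda\le3$ and $|\delta|\le w$. For any key $\kappa'$, with $\Delta=\kappa-\kappa'$,
\begin{equation}\label{eq:identity}
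|p-\kappa'|^2-|p-\kappa|^2=2\lambda u^\top\Delta+2\delta^\top\Delta+|\Delta|^2 .
\end{equation}
If $\kappa'$ is in the set against which $\kappa$ is exposed, then $2|\delta^\top\Delta|\le2w^2+|\Delta|^2/2$ gives
\begin{equation}\label{eq:convex}
|p-\kappa'|^2-|p-\kappa|^2\ge\tfrac12|\Delta|^2-14rw^2 .
\end{equation}
We now give each bin a label.

In (a), take $\lambda=1$, and let $p$ be the point nearest to $\kappa+u$ in a $w$-net of the ball of radius $2$, of size at most $(5/w)^k$. The label is $(p,\lfloor|p-\kappa|^2/w^2\rfloor)$. Since $1-w\le|p-\kappa|\le1+w$, there are at most $6\cdot5^kw^{-(k+1)}$ labels. For two bins with the same label, the left side of (\ref{eq:identity}) is at most $w^2$ in absolute value. Either their anchors coincide, or (\ref{eq:convex}) applies with $\kappa$ the later anchor.

In (b), choose $\lambda\in[1,3]$ with $|\kappa+\lambda u|=2$. The label is the point $p$ nearest to $\kappa+\lambda u$ in a $w$-net of the sphere of radius $2$, of size at most $C^kw^{-(k-1)}$. For two bins with the same label, (\ref{eq:convex}) applies in both orders.

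In either case, the pairs $(\kappa,u)$ and $(\kappa',u')$ of two bins with the same label satisfy
\[
|\Delta|\le6\sqrt r\,w,\qquad\big||p-\kappa'|^2-|p-\kappa|^2\big|\le14rw^2 .
\]
By (\ref{eq:identity}), $|u^\top\Delta|\le31rw^2$. Projection onto the unit ball is a contraction, so
\[
|u-u'|\le|\lambda u-\lambda'u'|\le|\Delta|+2w\le8\sqrt r\,w .
\]
Fix one pair $(\kappa',u')$ for the label. Every bin $(\rho,a,c,l)$ with that label then satisfies
\[
|a-u'|\le9\sqrt r\,w,\qquad|c-\kappa'|\le7\sqrt r\,w,\qquad
|l-\rho\,a^\top\kappa'|\le1+\rho\big(|u^\top\Delta|+w|\Delta|\big)\le38r .
\]
The sets $\mathcal U_\rho$ and $\mathcal C_\rho$ are $w$-separated. So there are at most $(C\sqrt r)^k$ choices for each of $a$ and $c$, and then at most $Cr$ choices for $l$. Each label thus belongs to at most $(Cr)^{k+1}$ bins.

There are at most $r$ scales. Hence at most $(Cr)^{k+2}R^{(k\pm1)/2}$ bins are in use, with the plus sign in (a) and the minus sign in (b). The name, time and anchor of a bin take $Ckr$ bits. It has at most $2(r+1)^{k+1}$ counters of $Cr$ bits each. So a bin takes at most $(Cr)^{k+2}$ bits, and both size bounds follow.
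\end{proof}

\section{Lower Bounds for Transformers}\label{app:simulation}

Fix an admissible predictor $\widehat y$ and a regular network that agrees with it outside an event of probability $D^{-4}$. Set
\[
G=14\Lambda^2RT^2(H+1),\qquad\eta=G^{-L}/D,\qquad\varepsilon_\ell=G^\ell\eta .
\]
Then $\log(1/\eta)\le Cm$, so Lemma \ref{lem:sketch} applies with some $r\le Cm$.

\begin{proof}[Proof of Theorem \ref{thm:masked}]
We build a sequential learner that approximates the network.

\emph{The learner.} Its state has one block in $\R^{N_\ell}\times\mathcal M^{H_\ell}$ for each layer, and $\nu$ is the product of Lebesgue and counting measures. Each linear memory $\widehat S_0^\ell$ starts uniformly in the ball of radius $\eta$. Each summary starts at its initial element.

On reading $z_t$, the learner sets $\widehat h_t^0=F_t^0(z_t)$ and processes the layers in order. In layer $\ell$ it evaluates the network's functions at $\widehat h_t^{\ell-1}$. In the resulting gate matrix it replaces each singular value $s$ by $\min\{1,s+\Lambda\varepsilon_{\ell-1}\}$, which gives an invertible matrix $\widehat A_t^\ell$. It sets $\widehat S_t^\ell=\widehat A_t^\ell\widehat S_{t-1}^\ell+\widehat b_t^\ell$ and updates each summary by Lemma \ref{lem:sketch}(a). It then decodes the head outputs, using $0$ where the decoder is undefined, and applies $F_t^\ell$ to obtain $\widehat h_t^\ell$.

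\emph{Accuracy.} We claim that $|\widehat h_t^\ell-h_t^\ell|\le\varepsilon_\ell$ for all $t$. This is clear for $\ell=0$. Assume it for $\ell-1$, and write $\varepsilon=\varepsilon_{\ell-1}\ge\eta$. We have $\|\widehat A_t^\ell\|_{\mathrm{op}}\le1$, $\|\widehat A_t^\ell-A_t^\ell\|_{\mathrm{op}}\le2\Lambda\varepsilon$ and $|S_t^\ell|\le T$. Hence
\[
|\widehat S_t^\ell-S_t^\ell|\le\eta+T(2\Lambda\varepsilon T+\Lambda\varepsilon)\le4\Lambda T^2\varepsilon .
\]
Each attention score changes by at most $2R\Lambda\varepsilon$, so the softmax weights change by at most $4R\Lambda\varepsilon$ in $\ell_1$. Including the errors in the values and in decoding, each head output changes by at most $9R\Lambda\varepsilon$. Therefore
\[
|\widehat h_t^\ell-h_t^\ell|\le\Lambda\big(\varepsilon+4\Lambda T^2\varepsilon+9\sqrt HR\Lambda\varepsilon\big)\le G\varepsilon ,
\]
which proves the claim. In particular $|\widehat h_T^L-h_T^L|\le1/D$.

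\emph{Cost.} For fixed $z_t$, the update is a composition of $L$ maps. The $\ell$th map changes only block $\ell$. It acts there by an invertible affine map and by permutations, and these depend only on $z_t$ and the updated lower blocks. By Fubini's theorem, the update is a bijection with Jacobian $\prod_\ell|\det\widehat A_t^\ell|\in(0,1]$.

Singular values are $1$-Lipschitz in the operator norm. So each singular value of $\widehat A_t^\ell$ is at least the corresponding one of $A_t^\ell$, and $|\det\widehat A_t^\ell|\ge|\det A_t^\ell|$. Also $|\widehat S_t^\ell|\le T+1$. The cost is thus at most
\[
N\log\frac{T+1}\eta+H\log|\mathcal M|+\Gamma\le B .
\]

\emph{Risk.} Let $[\,\cdot\,]$ denote clipping to $[-D,D]$. The prediction $\widetilde y=[\widehat h_T^L]$ is a function of $(s_{2D},x_q)$, so $\|\widetilde y-f\|_2^2\ge\Phi(n(B))$ by Theorem \ref{thm:general}. On the other hand,
\[
\|\widetilde y-[\widehat y]\|_2\le\frac1D+2D\cdot D^{-2},\qquad
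\|[\widehat y]-[f]\|_2\le\|\widehat y-f\|_2,\qquad
\|[f]-f\|_2\le\frac{\|f^2\|_2}D\le\frac3D .
\]
Hence $\|\widehat y-f\|_2\ge\sqrt{\Phi(n(B))}-6/D$. Since $\sqrt{\Phi(n(B))}\ge\sqrt{\Phi(D)}\ge c_\sigma D^{-1/2}$, the term $6/D$ is negligible. The second statement follows from $n(B)\le\min\{D,2B/(d-1)\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unmasked}]
Alice simulates the positions of $x_1,\dots,x_D$, Bob simulates those of $y_1,\dots,y_D$, and both simulate position $T$. In each layer, each party sends two things about its own positions. The first is the summary of Lemma \ref{lem:sketch}(b) for every head. The second is the sum of its vectors $\widehat b_j^\ell$, rounded to an $\eta$-net of the ball of radius $T$, of size at most $(3T/\eta)^{N_\ell}$.

Adding the contributions of both parties and of position $T$ gives the linear memory to within $2\eta$. It also gives $\Num$ and $\Den$ to within $\eta\Den$ for every query. Each party can therefore compute the next layer at its positions, and the error recursion of the previous proof applies. The approximate prediction is a function of the transcript and $x_q$, and it is within $1/D$ of $h_T^L$. The transcript takes at most $e^{B_-}$ values. Lemma \ref{lem:protocol} and the same clipping argument give
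\[
\|\widehat y-f\|_2\ge\sqrt{\Phi(\min\{D,CB_-\log D\})}-6/D,
\]
which implies the theorem.
\end{proof}

\section{Matching Constructions}\label{app:upper}

\paragraph{Admissibility} Each network below has at most four layers. Its gates, queries and keys do not depend on the data. Its other maps are polynomials of bounded degree, with dimensions and coefficients at most $D^{C}$. By Markov's inequality, all tokens have norm at most $D^5$ outside an event of probability $D^{-4}$. When they do, all internal quantities are at most $D^{C}$. Compose each map with the projection onto a ball of polynomial radius that contains its arguments in that case. Rescale $b_t^\ell$ and $v_t$ to have norm at most one, and undo the scaling in $F_t^\ell$. This gives a regular network with $\Lambda\le D^{C_0}$ and the same gates, which agrees with the original outside the exceptional event. The same argument applies to any linear transformer of fixed size with polynomially bounded weights and PE.

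\medskip
Every construction predicts $x_q^\top\widehat\theta$ for some $\widehat\theta$ independent of $x_q$, so its risk is $\|\widehat\theta-\theta\|_2^2$.

\begin{lemma}\label{lem:bilinear}
For a deterministic square matrix $M$ and a fixed $a\in\R^d$,
\[
\Big\|\sum_{i,j}M_{ij}(a^\top x_i)x_j-(\tr M)a\Big\|_2^2\le(d+1)|a|^2\|M\|_F^2,\qquad
\Big\|\sum_{i,j}M_{ij}\xi_ix_j\Big\|_2^2=d\|M\|_F^2 .
\]
Consequently, if $\tr M>0$, the estimator $\widehat\theta_M=(\tr M)^{-1}\sum_{i,j}M_{ij}y_ix_j$ satisfies
\begin{equation}\label{eq:bilinear}
\|\widehat\theta_M-\theta\|_2^2\le(1+\sigma^2)(d+1)\frac{\|M\|_F^2}{(\tr M)^2}.
\end{equation}
\end{lemma}

\begin{proof}
By rotation and scaling, let $a$ be the first basis vector. The first coordinate of the first sum is a Gaussian quadratic form with mean $\tr M$ and variance at most $2\|M\|_F^2$. Each other coordinate, and each coordinate of the second sum, is a bilinear form in two independent standard Gaussian vectors. It has mean zero and variance $\|M\|_F^2$. For (\ref{eq:bilinear}), condition on $\theta$, note that the two sums are uncorrelated, and use $\E|\theta|^2=1$.
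\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ungated}]
The lower bound is Theorem \ref{thm:masked} with $B\le CNL\log(\Lambda D)$.

For the upper bound, the zero predictor has risk one. Next, take $J=\lfloor N/d\rfloor-1\ge N/(3d)$ disjoint blocks of $b=\lfloor D/J\rfloor$ consecutive examples. The first layer has one $d$-dimensional register per block, which sums the inputs of that block. At the $i$th label of a block, the second layer adds the product of that label and the block's register, divided by $i$, to one more register. This uses $(J+1)d\le N$ coordinates and no gates.

After a final scaling, the network computes $\widehat\theta_M$ for a block-diagonal $M$ whose blocks have entries $M_{ij}=\mathbf 1\{j\le i\}/i$. Since $b\ge dD/(2N)$,
\[
\|M\|_F^2=\tr M=J\sum_{i\le b}\frac1i\ge J\log(1+b)\ge\frac N{6d}\log\Big(1+\frac{dD}N\Big).
\]
Now apply (\ref{eq:bilinear}).
\end{proof}

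\begin{proof}[Proof of Theorem \ref{thm:exact}]
Put $n_*=D(1-e^{-2\Gamma/(dD)})$. This has the order of $\min\{D,\Gamma/d\}$, so $n_*/d\to\infty$.

\emph{Lower bound.} In Theorem \ref{thm:masked} we have $B=(1+o(1))\Gamma$. Concavity gives $1-e^{-\lambda u}\le\lambda(1-e^{-u})$ for $\lambda\ge1$. Since $d\to\infty$, it follows that $n(B)\le(1+o(1))n_*$. Hence $\Phi(n(B))\ge(1-o(1))\sigma^2d/n_*$, and the term $6/D$ is negligible.

\emph{Parameters.} Fix $\varepsilon\in(0,1/4)$ and set
\[
\gamma=\max\Big\{\varepsilon,\frac{(1-\varepsilon)\Gamma}{dD}\Big\},\qquad g=e^{-\gamma},\qquad
n=\Big\lfloor\frac{(1-\varepsilon)\Gamma}{d\gamma}\Big\rfloor\le D .
\]
We claim that
\begin{equation}\label{eq:neff}
n(1-g^2)\ge(1-\varepsilon)^2n_*-1 .
\end{equation}
If $\gamma>\varepsilon$, then $n=D$, and concavity gives $n(1-g^2)\ge(1-\varepsilon)n_*$. If $\gamma=\varepsilon$, use $1-g^2\ge2\varepsilon(1-\varepsilon)$ and $n_*\le2\Gamma/d$.

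Split the first $n$ examples into a pilot block of size $n_0=\lceil\varepsilon n\rceil$ and a main block of size $n_1=n-n_0$. Indices below run within a block. All gates that are not mentioned equal one.

\emph{The network.}
\begin{enumerate}[leftmargin=0.7cm]
\item Layer 1 has a $d$-dimensional register for each block. At an input token of that block, it multiplies the register by $g$ and adds the input. At the $i$th label the register holds $X_i=\sum_jM_{ij}x_j$, where $M_{ij}=g^{i-j}\mathbf 1\{j\le i\}$.
\item Layer 2 accumulates the pilot estimate $\widetilde\theta=n_0^{-1}\sum_iy_iX_i$ over the pilot block.
\item Layer 3 has one scalar register. At an input token of the main block, it multiplies the register by $\varepsilon$ and adds $\widetilde\theta^\top x_i$. At the $i$th label it holds $V_i=\widetilde\theta^\top x_i+\sum_jK_{ij}\widetilde\theta^\top x_j$, where $K_{ij}=\varepsilon^{i-j}\mathbf 1\{j<i\}$.
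\item Layer 4 accumulates $\sum_i(y_i-V_i)X_i$ over the main block and predicts with
\[
\widehat\theta=\widetilde\theta+\frac1{n_1}\Big(\sum_i(y_i-V_i)X_i+\tr(K^\top M)\,\widetilde\theta\Big),
\]
where $K$ and $M$ are the $n_1\times n_1$ matrices of the main block.
\end{enumerate}
The state has $4d+1$ coordinates. For large $d$, the forgetting is at most
\[
nd\gamma+n\log(1/\varepsilon)\le(1-\varepsilon)\Gamma\Big(1+\frac{\log(1/\varepsilon)}{d\varepsilon}\Big)\le\Gamma .
\]

\emph{Risk.} On a block of size $b$ we have $\tr M=b$ and $\|M\|_F^2\le b/(1-g^2)$. Let $\delta=\theta-\widetilde\theta$. By (\ref{eq:bilinear}) and (\ref{eq:neff}),
\[
\|\delta\|_2^2\le\frac{(1+\sigma^2)(d+1)}{\varepsilon n(1-g^2)}\to0 .
\]
On the main block, $y_i-V_i=\sigma\xi_i+\delta^\top x_i-\sum_jK_{ij}\widetilde\theta^\top x_j$. Therefore
\begin{align*}
n_1(\widehat\theta-\theta)={}&\sigma\sum_{i,j}M_{ij}\xi_ix_j
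+\Big(\sum_{i,j}M_{ij}(\delta^\top x_i)x_j-n_1\delta\Big)\\
&-\Big(\sum_{i,j}(K^\top M)_{ij}(\widetilde\theta^\top x_i)x_j-\tr(K^\top M)\widetilde\theta\Big).
\end{align*}
The inputs and noises of the main block are independent of $(\theta,\widetilde\theta)$. Also $\|K\|_{\mathrm{op}}\le\varepsilon/(1-\varepsilon)$, so $\|K^\top M\|_F\le2\varepsilon\|M\|_F$. Applying Lemma \ref{lem:bilinear} to each of the three terms gives
\[
\|\widehat\theta-\theta\|_2\le\sqrt{\frac{d+1}{n_1(1-g^2)}}\ \big(\sigma+\|\delta\|_2+2\varepsilon\|\widetilde\theta\|_2\big).
\]
Since $\|\widetilde\theta\|_2\to1$, inequality (\ref{eq:neff}) yields
\[
\limsup\ \frac{n_*}d\,\Risk^*\le\frac{(\sigma+2\varepsilon)^2}{(1-\varepsilon)^3}.
\]
Letting $\varepsilon\to0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pe}]
Let $\delta=2\log(T)/R\le1/4$, and let $\mathcal U$ be a maximal $2\sqrt\delta$-separated subset of the unit sphere of $\R^k$. A cap of Euclidean radius $\varepsilon\le1$ has normalized area at most $\varepsilon^{k-1}/2$. Hence $|\mathcal U|\ge2(4\delta)^{-(k-1)/2}$.

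With a mask, list the keys $\kappa_i=\varrho_iu_i$, for all directions in $\mathcal U$ and all radii in $\{\frac12,\frac12+\delta,\dots\}\cap[\frac12,1]$, in order of nondecreasing radius. There are at least $1/(2\delta)$ radii. Without a mask, use only the radius $1$. Let $n=n_+$ or $n=n_-$ accordingly. The list has at least $2(4\delta)^{-(k\pm1)/2}\ge n+1$ entries.

We have $u_i^\top\kappa_i\ge\delta$. We also have $u_i^\top(\kappa_i-\kappa_j)\ge\delta$ whenever $j\ne i$ and $\varrho_j\le\varrho_i$. Indeed, for a smaller radius this difference is at least $\varrho_i-\varrho_j$, and for the same radius it equals $\varrho_i|u_i-u_j|^2/2$.

Give the token of $x_i$ the key $\kappa_i$, for $i\le n$. If $n<D$, give the token of $y_{n+1}$ the key $\kappa_{n+1}$. All other keys are zero. The token of $y_i$ has query $Ru_{\min\{i,n+1\}}$, and all other queries are zero. The value of a token is its $x$-part. Without a mask, the value at position $T$ is set to zero.

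The token of $y_i$ then has a target whose score exceeds every other visible score by at least $R\delta=2\log T$. The target receives weight at least $1-1/T$. It is the token of $x_i$ if $i\le n$, and otherwise it is the token of $y_{n+1}$, whose value is zero. So the output at $y_i$ is $\sum_jM_{ij}x_j$ for a deterministic nonnegative matrix $M$. The first $n$ rows of $M$ have sum at most $1$ and diagonal entry at least $1/2$. The other rows have sum at most $1/T$. Thus $\tr M\ge n/2$ and $\|M\|_F^2\le n+D/T^2\le2n$.

The second layer is linear attention. Its key is the output of the first layer, its value is the $y$-part divided by $\tr M$, and its query is the $x$-part. At position $T$ it returns $x_q^\top\widehat\theta_M$, and (\ref{eq:bilinear}) gives the stated risk. In the masked case all these projections are linear and do not depend on the position, provided the embedding has $d+1$ coordinates for the token, $d$ for the output of the first layer, and $2k$ for an additive PE that carries the key and the query.
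\end{proof}

\end{document}
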